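# Cyclic Barzilai–Borwein Steps Converge Only Linearly on Open Sets, for All Sufficiently Long Cycles in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic trust-region method TRishBB v1 keeps each Barzilai–Borwein steplength for $m$ iterations. With exact gradients and inactive safeguards, it is the cyclic Barzilai–Borwein (CBB) method. In 2006, Dai, Hager, Schittkowski and Zhang predicted from numerical evidence that CBB converges superlinearly in $n$ variables when $m>n/2\ge 3$. We show that this prediction fails on open sets. For every sufficiently large $m$ and every $n\ge5$, there is a nonempty open set of strictly convex quadratics and starting points, depending on $m$, on which CBB converges only linearly. Hence no threshold on $m$ that depends only on the dimension can guarantee almost-everywhere superlinear convergence when $n\ge5$. The same behavior holds for TRishBB v1 under every sequence of mini-batches, provided that the components share a minimizer, their Hessians are close to the constructed matrix, and the safeguards admit the steplengths involved. The proof constructs an attracting orbit of period four and uses no computer assistance. The smallest admissible $m$ is not computed.

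**Keywords:** cyclic Barzilai–Borwein method; stochastic trust-region algorithms; superlinear convergence; periodic orbits; finite-sum optimization.

# 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x) \tag{1}$$

with smooth components, and iterations $x_{k+1}=x_k-\mu_kg_k$, where $g_k$ is a full or mini-batch gradient. The Barzilai–Borwein (BB) rule [1] obtains the scalar $\mu_k$ from a secant equation. The TRishBB methods, studied by Hussein [2] and by Bellavia, Morini and Yousefi [3], place this rule inside the TRish framework [4]. Their purpose is to gain the benefits of curvature information without second-order linear algebra.

Every TRishBB variant freezes its steplength for a cycle of $m$ iterations. The convergence analysis in [2] uses only bounds on the steplength, and the effect of $m$ is examined experimentally. The strongest reason to expect second-order behavior from such cycles comes from Dai, Hager, Schittkowski and Zhang [5]. Their experiments indicated that the cyclic BB (CBB) method, which is the deterministic core of TRishBB v1, is locally superlinearly convergent whenever

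$$m>n/2\ge3. \tag{2}$$

Exceptional zigzag trajectories always exist, so the meaningful question is whether this holds for almost every starting point, at least on almost every quadratic.

We answer this question negatively. **For every sufficiently large $m$ and every $n\ge5$, CBB converges only linearly on a nonempty open set of quadratics and starting points.** The Hessians depend on $m$, and their condition number $\kappa$ can be placed near any prescribed value above one. For fixed $m$, the number of iterations per digit of accuracy grows at least in proportion to $\kappa$, as for steepest descent. Thus, for $n\ge5$, the prediction cannot be repaired by replacing $n/2$ in (2) with a larger function of $n$.

Section 2 recalls the algorithm and its spectral form. Section 3 states and proves the results. Section 4 discusses their limits.

**Notation.** Norms are Euclidean or spectral, $v(i)$ is the $i$-th entry of $v$, and $\mathbf 1$ is the vector of ones. The index $k$ counts iterations and $j$ counts cycles. Convergence to $x^\star$ is *R-superlinear* if $\|x_k-x^\star\|^{1/k}\to0$. Throughout,

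$$\nu=2m,\qquad q=2m-1.$$

## 1.1 Related Work and Motivation

On strictly convex quadratics, the BB method converges globally [6] and R-linearly [7]. Gradient methods with delayed or repeated steplengths were analyzed in [8], and local R-linear convergence of CBB was proved in [5].

The threshold $2m>n$ comes from a simplified model of Dai and Fletcher [9] for *cyclic steepest descent* (CSD), which repeats an exact line-search steplength $m$ times. Gu [10] recently proved that, when $2m$ exceeds the number of distinct eigenvalues, CSD converges doubly exponentially from almost every starting point. Li and Wang [11] showed that the exceptional set cannot be removed. Superlinear results for cyclic methods based on Ritz values appear in [12].

On quadratics, CBB differs from CSD only in that each new steplength takes effect one iteration later. One might expect this delay to be negligible in a long cycle. Our result shows that it is not.

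The closest negative result is due to Li, Jiang and Hong [13]. They certified an attracting orbit of period seven by interval arithmetic, and deduced that the ordinary BB method ($m=1$) is only linearly convergent on an open set for each $n\ge4$. That case lies on the side of the threshold where linear convergence was expected. We follow their strategy of finding an attracting orbit of the normalized iteration and embedding it in higher dimensions. Normalized spectral weights go back to Akaike [14], and choosing parameters to prescribe multipliers is the classical idea of pole placement. The new ingredient is a family of orbits whose multipliers can be placed inside the unit disk for arbitrarily large $m$, using only five eigenvalues.

# 2. Cyclic Steplengths in the Trust-Region-ish Framework

## 2.1 TRishBB v1

Fix $\alpha>0$, $0<\gamma_2\le\gamma_1$, $0<\mu_{\min}<\mu_{\max}$ and $\mu_0>0$. Iteration $k\ge0$ of TRishBB v1 is as follows.

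1. Choose a nonempty batch $\mathcal N_k$. Let $f_{\mathcal N_k}$ be the average of its components and set $g_k=\nabla f_{\mathcal N_k}(x_k)$.
2. Set $\Delta_k=\alpha\,\mathrm{median}\{\gamma_2\|g_k\|,1,\gamma_1\|g_k\|\}$ and $x_{k+1}=x_k-\min\{\mu_k,\Delta_k/\|g_k\|\}\,g_k$.
3. If $m$ divides $k$, put $s_k=x_{k+1}-x_k$ and $y_k=\nabla f_{\mathcal N_k}(x_{k+1})-g_k$, and let $\mu_{k+1}$ be the projection of $s_k^\top s_k/s_k^\top y_k$ onto $[\mu_{\min},\mu_{\max}]$. Otherwise let $\mu_{k+1}=\mu_k$.

Since $\Delta_k\ge\alpha\gamma_2\|g_k\|$, the safeguards are inactive while the steplengths lie in

$$\mathcal I=(\mu_{\min},\ \min\{\mu_{\max},\alpha\gamma_2\}).$$

CBB is the same iteration with exact gradients and no safeguards. For CBB we set $\mathcal I=(0,\infty)$.

## 2.2 Spectral Formulation

Apply CBB to $\frac12x^\top Ax$, where $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is positive definite. Put $u_j=g_{(j-1)m}$ and $\rho_j=u_j^\top Au_j/u_j^\top u_j$ for $j\ge1$, and put $\rho_0=1/\mu_0$. Then

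$$u_{j+1}=(I-A/\rho_j)^{m-1}(I-A/\rho_{j-1})\,u_j. \tag{3}$$

The probability vectors $p_j(i)=u_j(i)^2/\|u_j\|^2$ therefore satisfy

$$\rho_j=\sum_i p_j(i)\lambda_i,\qquad p_{j+1}(i)\ \propto\ p_j(i)\,(\lambda_i-\rho_j)^{\nu-2}(\lambda_i-\rho_{j-1})^2. \tag{4}$$

Write $T$ for the map $(p_j,\rho_{j-1})\mapsto(p_{j+1},\rho_j)$. Recursion (4) is unchanged when one increasing affine map is applied to all $\lambda_i$ and $\rho_j$. We may thus construct orbits with arbitrary real $\lambda_i$ and make the spectrum positive afterwards.

# 3. Convergence Analysis

We use two assumptions. The first involves a number $\kappa>1$, and the second involves a matrix $A$ and a tolerance $\delta>0$.

**Assumption 1 (safeguards).** $(\mu_0/\kappa,\mu_0]\subset\mathcal I$.

**Assumption 2 (components).** There are $x^\star\in\mathbb R^n$ and $R\in(0,\infty]$ such that every $f_i$ satisfies $\nabla f_i(x^\star)=0$ and is twice continuously differentiable on $\{\|x-x^\star\|<R\}$, with $\|\nabla^2f_i(x)-A\|\le\delta$ there.

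Assumption 1 is automatic for CBB. For TRishBB v1 it holds with some $\kappa>1$ whenever $\mu_0\in\mathcal I$. For $N=1$, Assumption 2 covers every $C^2$ function with a stationary point whose Hessian is at distance less than $\delta$ from $A$.

**Theorem 1.** There is an integer $m_0$ with the following property. Let $m\ge m_0$, $n\ge5$, $\kappa>1$ and $\mu_0>0$, and let Assumption 1 hold. Then there are a positive definite $n\times n$ matrix $A$, with simple eigenvalues and condition number $\kappa$, and a number $\varrho\in(0,1)$ with

$$1-\varrho\le\frac{3m^{3/2}}{\kappa-1}, \tag{5}$$

for which the following is true.

For each $0<\varepsilon<\min\{\varrho,1-\varrho\}$ there are $\delta>0$, $C\ge1$ and a nonempty open cone $\mathcal C\subset\mathbb R^n\setminus\{0\}$ such that, if Assumption 2 holds, $x_0-x^\star\in\mathcal C$ and $\|x_0-x^\star\|<R/C$, then for every sequence of batches

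$$C^{-1}(\varrho-\varepsilon)^k\le\frac{\|x_k-x^\star\|}{\|x_0-x^\star\|}\le C(\varrho+\varepsilon)^k\qquad(k\ge0). \tag{6}$$

**Corollary 2.** Let $m\ge m_0$, $n\ge5$ and $\mu_0>0$. There is a nonempty open set of pairs $(\tilde A,x_0)$, with $\tilde A$ symmetric positive definite, for which CBB applied to $\frac12x^\top\tilde Ax$ converges but is not R-superlinear.

*Proof.* Apply Theorem 1 with $N=1$ and $R=\infty$. Decrease $\delta$ below the smallest eigenvalue of $A$, and take $\|\tilde A-A\|<\delta$ and $x_0\in\mathcal C$. ∎

If $5\le n<2m$, then by [10] CSD converges doubly exponentially on each of these same quadratics, from almost every point of $\mathcal C$.

Sections 3.1–3.3 construct an attracting orbit of $T$ for $n=5$. Section 3.4 deduces the theorem.

## 3.1 A Stability Criterion

Let $n=5$. Suppose that we are given positive probability vectors $p_j$ and numbers $\rho_j$, both of period four in $j$, with no $\rho_j$ equal to an eigenvalue. Define

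$$\phi_j(i)=p_j(i)(\lambda_i-\rho_j),\qquad v_j(i)=\frac1{\lambda_i-\rho_j},$$

$$M_{jl}=\phi_j^\top v_l=1+(\rho_l-\rho_j)\sum_i\frac{p_j(i)}{\lambda_i-\rho_l}. \tag{7}$$

In particular $M_{jj}=1$. With $\ell(\zeta)=\nu-2+2\zeta$, set

$$K(\zeta)=\begin{pmatrix}
1+q\zeta&\nu\zeta M_{12}&\nu\zeta M_{13}&\zeta\ell(\zeta)M_{14}\\
\ell(\zeta)M_{21}&1+q\zeta&\nu\zeta M_{23}&\nu\zeta M_{24}\\
\nu M_{31}&\ell(\zeta)M_{32}&1+q\zeta&\nu\zeta M_{34}\\
\nu M_{41}&\nu M_{42}&\ell(\zeta)M_{43}&1+q\zeta
\end{pmatrix}. \tag{8}$$

Its determinant satisfies

$$D(\zeta):=\det K(\zeta)=1+d_1\zeta+\dots+d_5\zeta^5,\qquad D(1)=\nu^4\det M. \tag{9}$$

**Lemma 3.** Suppose that these data satisfy (4) and that $D$ has no zero with $|\zeta|\le1$. Then the derivative of $T^4$ at $(p_1,\rho_4)$ has spectral radius less than one.

*Proof.* Let $\xi_j$ be a variation of $\log p_j$, taken modulo $\mathbf 1$, and let $\tau_j$ be the variation of $\rho_j$. By (4), $\phi_j^\top\mathbf 1=0$, and the linearized recursion is

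$$\tau_j=\phi_j^\top\xi_j,\qquad \xi_{j+1}=\xi_j-(\nu-2)\tau_jv_j-2\tau_{j-1}v_{j-1}.$$

In terms of $\chi_j=\xi_j-2\tau_{j-1}v_{j-1}$, this becomes

$$\tau_j=\phi_j^\top\chi_j+2M_{j,j-1}\tau_{j-1},\qquad \chi_{j+1}=\chi_j-\nu\tau_jv_j,$$

where the indices of $M$ are read modulo four.

A nonzero eigenvalue $1/\zeta$ of the derivative gives a nontrivial two-sided complex solution with $(\chi_{j-4},\tau_{j-4})=\zeta(\chi_j,\tau_j)$. Then $(1-\zeta)\chi_j=-\nu\sum_{l=j-4}^{j-1}\tau_lv_l$, and hence

$$(1-\zeta)\tau_j+\nu\sum_{l=j-4}^{j-1}M_{jl}\tau_l-2(1-\zeta)M_{j,j-1}\tau_{j-1}=0.$$

For $j=1,\dots,4$, these equations read $K(\zeta)(\tau_1,\dots,\tau_4)^\top=0$.

Suppose that all $\tau_j$ vanish. Then $\chi_j$ is constant and is annihilated by every $\phi_j$. Since $\det M=\nu^{-4}D(1)\ne0$, the four vectors $\phi_j$ span $\mathbf 1^\perp$, so the solution is trivial. This contradiction shows that $D(\zeta)=0$, and therefore $|1/\zeta|<1$. ∎

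Without the delay, each cycle would have linearization $I-\nu v_j\phi_j^\top$, whose determinant is $1-2m$, and attraction would be impossible. The delay adds a term whose coefficient is only $2$. We will make it significant by arranging that $M_{12}M_{21}$ has order $m$.

## 3.2 A Family of Candidate Orbits

The spectrum will consist of a close pair near $-1$, a close pair near $0$, and one point near $1$. The parameters are

$$\theta=(r,a,b,c)\in\Theta=[\tfrac12,2]\times[\tfrac14,1]\times[\tfrac25,\tfrac35]\times[4,12].$$

All asymptotic statements refer to $\nu\to\infty$ and are **uniform on $\Theta$**. We write $X\sim Y$ if $X/Y\to1$. A quantity is *exponentially small* if it is $O(e^{-c_0\nu})$ for an absolute constant $c_0>0$. The symbol $e^{O(\nu)}$ denotes a positive quantity whose logarithm is $O(\nu)$ in absolute value.

**Rayleigh quotients.** Put

$$t=\frac b{2-b}\in[\tfrac14,\tfrac37],\qquad h=\sqrt c\,\nu^{-3/2}.$$

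Then $b=2t/(1+t)$, $1-b=(1-t)/(1+t)$ and $\nu h\to0$. Set

$$\rho_1=t,\qquad\rho_3=1,\qquad\rho_4=\rho_0=-1,$$

and define $\rho_2\in(-1,1)$ by

$$\Big(\frac{1+\rho_2}{1-\rho_2}\Big)^{\nu-2}=\frac{r(1-b)h}2. \tag{10}$$

Thus $\rho_2=O(\nu^{-1}\log\nu)$, and the four numbers $\rho_j$ are uniformly separated.

**Eigenvalues.** Let

$$\pi(\lambda)=\prod_{j=1}^4(\lambda-\rho_j),\qquad H=h|\pi'(-1)|,\qquad h_j=\frac H{|\pi'(\rho_j)|}.$$

Each $h_j$ has exact order $h$, with $h_4=h$ and $h_3\sim h/(1-b)$. Near each $\rho_j$, the equation $|\pi|=H$ has two solutions $\rho_j\pm h_j+O(h^2)$, which depend continuously on $\theta$. We select five of them:

$$\begin{aligned}
\lambda_1&=-1-h+O(h^2),&\lambda_2&=-1+h+O(h^2),\\
\lambda_3&=\rho_2-h_2+O(h^2),&\lambda_4&=\rho_2+h_2+O(h^2),\\
\lambda_5&=1+h_3+O(h^2).
\end{aligned}\tag{11}$$

The signs of $\pi(\lambda_1),\dots,\pi(\lambda_5)$ are $+,-,-,+,+$.

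**Weights.** We use weights $w_j$ normalized by $w_j(5)=1$, and put $p_j=w_j/\sum_iw_j(i)$. The second relation in (4) becomes $w_{j+1}(i)=G_j(i)w_j(i)$, where

$$G_j(i)=\Big(\frac{\lambda_i-\rho_j}{\lambda_5-\rho_j}\Big)^{\nu-2}\Big(\frac{\lambda_i-\rho_{j-1}}{\lambda_5-\rho_{j-1}}\Big)^2.$$

We impose this relation. Since $\prod_{j=1}^4G_j(i)=(\pi(\lambda_i)/\pi(\lambda_5))^\nu=1$, the weights automatically have period four.

Equations (10) and (11) give the following estimates.

| | $G_1(i)$ | $G_2(i)$ | $G_3(i)$ |
|---|---|---|---|
| $i=1,2$ | reciprocal is exponentially small | $\sim rh_3/2$ | $e^{O(\nu)}h^{-\nu}$ |
| $i=3,4$ | $e^{O(\nu)}$ and exponentially small | $e^{O(\nu)}h^{\nu}$ | $e^{O(\nu)}h^{-\nu}$ |

The first column uses $(1+t)/(1-t)\ge5/3$ and $1/3\le t/(1-t)\le3/4$. For the estimate of $G_2(1)$ and $G_2(2)$, the first factor is asymptotic to (10) because $\nu h\to0$, and the second tends to $(1-b)^{-2}$. Comparing the two points near $-1$ also gives

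$$\log\frac{G_2(1)}{G_2(2)}\sim2\nu h,\qquad\log\frac{G_3(1)}{G_3(2)}\sim\nu h. \tag{12}$$

The data form an orbit of $T$ exactly when the balance equations

$$\sum_iw_j(i)(\lambda_i-\rho_j)=0 \tag{13}$$

hold for $j=1,2,3,4$. We solve three of them now, leaving $j=3$ for Section 3.3. Prescribe

$$w_1(3)=\exp(4a\nu h_2/b)\,w_1(4). \tag{14}$$

Equations (13) for $j=1,2,4$ are then linear in the three unknowns $w_1(4),w_2(1),w_2(2)$. Divide the equation for $j=4$ by $hG_2(2)G_3(2)$. By the table and (12), the coefficients converge uniformly to those of the nonsingular system

$$2t\,w_1(4)=1-t,\qquad w_2(1)+w_2(2)=1,\qquad w_2(2)-w_2(1)=0.$$

For large $\nu$ there is therefore a unique solution. It is positive and continuous in $\theta$, and it converges uniformly to the solution of the limiting system. The resulting masses are as follows.

| | each of $\lambda_1,\lambda_2$ | each of $\lambda_3,\lambda_4$ | $\lambda_5$ |
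|---|---|---|---|
| $p_1$ | exponentially small | $\sim(1-t)/2$ | $\sim t$ |
| $p_2$ | $\sim1/4$ | $e^{O(\nu)}$ and exponentially small | $\sim1/2$ |
| $p_3$ | $\sim rh_3/4$ | $e^{O(\nu)}h^\nu$ | $1-O(h)$ |
| $p_4$ | $\sim1/2$ | $e^{O(\nu)}h^\nu$ | $e^{O(\nu)}h^\nu$ |

In particular, the residual of the remaining balance equation satisfies

$$h_3^{-1}\phi_3^\top\mathbf 1\longrightarrow1-r. \tag{15}$$

Definitions (7)–(9) make sense whether or not this residual vanishes.

**Lemma 4.** Put $r_1=\frac12(1+t+r(1-t))$, $r_2=\frac12(1+r)$ and $\Gamma=\operatorname{diag}(1-t^2,\,1,\,2h_3,\,1/\nu)$. Then

$$\Gamma^{-1}M\Gamma\ \sim\ \begin{pmatrix}
1&a\nu&b&O(\nu^{-1})\\
1&1&1&-3/4\\
r_1&r_2&1&-r/4\\
-(1-b)c\,\nu^{-2}&-c\,\nu^{-2}&O(\nu^{-7/2})&1
\end{pmatrix}. \tag{16}$$

The relation is entrywise, and the two $O(\cdot)$ entries are upper bounds only.

*Proof.* Every $v_l(i)$ is $O(1/h)$. Exponentially small masses therefore make exponentially small contributions to $M$. Substituting the table of masses into $M_{jl}=\phi_j^\top v_l$ gives

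$$M_{13}\sim\frac{t(1-t)}{h_3},\qquad M_{14}=O(1),\qquad M_{21}\sim\frac1{1-t^2},\qquad M_{23}\sim\frac1{2h_3},$$

$$M_{31}\sim h_3\Big(\frac1{1-t}+\frac r{1+t}\Big),\qquad M_{32}\sim h_3(1+r).$$

By the balance equation for $j=4$, the sum $\phi_4(1)+\phi_4(2)$ is exponentially small. Also $\phi_4(2)\sim h/2$ and $\lambda_2-\lambda_1\sim2h$. Hence

$$M_{4l}\sim\frac h2\big(v_l(2)-v_l(1)\big)\sim-\frac{h^2}{(1+\rho_l)^2}\qquad(l=1,2,3).$$

The entries $M_{12}$, $M_{24}$ and $M_{34}$ involve cancellation within a close pair. Suppose that the points $\rho_l\pm h_l+O(h^2)$ carry masses $P_\pm$, with $\log(P_+/P_-)\sim2\vartheta\nu h_l$ and $|\vartheta|$ bounded above and away from zero. Their contribution to $\sum_ip_j(i)/(\lambda_i-\rho_l)$ is

$$\frac{P_+-P_-}{h_l}+O(P_++P_-)\ \sim\ (P_++P_-)\,\vartheta\nu. \tag{17}$$

Here we used $(P_+-P_-)/(P_++P_-)=\tanh\big(\frac12\log(P_+/P_-)\big)$ and $\nu h\to0$.

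For $p_1$ and the pair $\lambda_3,\lambda_4$, equation (14) gives $\vartheta=-2a/b$. For the pair $\lambda_1,\lambda_2$, the balance equation for $j=4$ gives $\log(p_4(2)/p_4(1))=O(h)$. Going backwards with (12), we find

$$\log\frac{p_3(2)}{p_3(1)}\sim\nu h,\qquad\log\frac{p_2(2)}{p_2(1)}\sim3\nu h.$$

Thus $\vartheta=1/2$ for $p_3$ and $\vartheta=3/2$ for $p_2$. The second formula in (7), together with (17), now yields

$$M_{12}\sim t(1-t)\frac{2a\nu}b=(1-t^2)a\nu,\qquad M_{24}\sim-\frac{3\nu}4,\qquad M_{34}\sim-\frac{rh_3\nu}2.$$

For $M_{34}$ we also used $1-2p_3(5)/(\lambda_5+1)=O(h)$. Multiplying $M_{jl}$ by $\Gamma_{ll}/\Gamma_{jj}$ proves (16). ∎

## 3.3 Placing the Multipliers

We aim to make $D(\zeta)$ close to $1-\zeta$. This requires cancellations between large terms, so we choose conditions that can each be solved from a leading-order estimate.

**Lemma 5.** Uniformly on $\Theta$,

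$$d_5\to0,\qquad\frac{d_4}{\nu^4}\to1-2a,\qquad\frac{d_1}{\nu^3}\to r_2b-a,\qquad D(-1/q)\to\frac c4E,$$

where $E=3br_1-br+(1-b)(ar-3br_2)$.

*Proof.* Diagonal conjugation of $M$ conjugates $K$ in the same way. We may therefore replace $M$ by $\Gamma^{-1}M\Gamma$ and use (16). Write $K=K_0+\zeta K_1+\zeta^2K_2$. The matrix $K_0$ is unit lower triangular, $K_1$ is upper Hessenberg, and the only possibly nonzero entry of $K_2$ is $2M_{14}$, in position $(1,4)$.

*The coefficient $d_5$.* Expansion along the first row gives

$$d_5=-16M_{14}M_{21}M_{32}M_{43}=O(\nu^{-9/2}).$$

*The coefficient $d_4$.* The terms involving $K_2$ contribute $O(\nu^{-1})\,O(\nu^3)$, so $d_4=\det K_1+O(\nu^2)$. In $K_1/\nu$, the diagonal entries tend to $1$ and the subdiagonal entries are $O(1/\nu)$. The entries above the diagonal are $O(1)$, except that entry $(1,2)$ is asymptotic to $a\nu$. A nonzero term of the determinant that contains this entry must also contain entry $(2,1)$, which is asymptotic to $2/\nu$. Hence $\det(K_1/\nu)\to1-2a$.

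*The coefficient $d_1$.* We have $d_1=\operatorname{tr}(K_0^{-1}K_1)$. Forward substitution gives

$$(K_0^{-1})_{21}\sim-\nu,\qquad(K_0^{-1})_{31}\sim r_2\nu^2,\qquad(K_0^{-1})_{32}=O(\nu),$$

and the fourth row of $K_0^{-1}$ is $O(1)$. Moreover, $(K_1)_{12}\sim a\nu^2$, $(K_1)_{13}\sim b\nu$, and all other entries of $K_1$ are $O(\nu)$. Thus $d_1=(r_2b-a+o(1))\nu^3$.

*The value at $-1/q$.* At this point the diagonal of $K$ vanishes, and

$$K(-1/q)\sim\begin{pmatrix}
0&-a\nu&-b&O(\nu^{-1})\\
\nu&0&-1&3/4\\
r_1\nu&r_2\nu&0&r/4\\
-(1-b)c/\nu&-c/\nu&O(\nu^{-5/2})&0
\end{pmatrix}.$$

Only the nine permutations without fixed points contribute. The five that use entry $(1,4)$ or entry $(4,3)$ contribute $O(\nu^{-1/2})$. The other four, with their signs, are

$$\begin{aligned}
K_{13}K_{31}K_{24}K_{42}&\to\tfrac34br_1c,&\qquad-K_{13}K_{34}K_{42}K_{21}&\to-\tfrac14brc,\\
-K_{12}K_{23}K_{34}K_{41}&\to\tfrac14ar(1-b)c,&\qquad-K_{13}K_{32}K_{24}K_{41}&\to-\tfrac34br_2(1-b)c.
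\end{aligned}$$

Their limits sum to $cE/4$. ∎

One multiplier will be very close to $1$. The next lemma determines on which side of $1$ it lies.

**Lemma 6.** Let $\nu$ be large and suppose that $\theta\in\Theta$ satisfies $\phi_3^\top\mathbf 1=0$. Then $D(1)$ is positive and exponentially small.

*Proof.* All four vectors $\phi_j$ are now orthogonal to $\mathbf 1$. Let $\Phi=(\phi_j(i))_{1\le j,i\le4}$, and let $V$ be the $5\times5$ matrix with columns $v_1,\dots,v_4,\mathbf 1$. Multiply $V$ on the left by the matrix with rows $\phi_1^\top,\dots,\phi_4^\top,(0,0,0,0,1)$. The product is block triangular with diagonal blocks $M$ and $1$. Therefore

$$\det M=\det\Phi\,\det V.$$

Cauchy's determinant formula, with a fifth pole sent to infinity, gives

$$\det V=\frac{\prod_{i<i'}(\lambda_{i'}-\lambda_i)\ \prod_{1\le j<l\le4}(\rho_j-\rho_l)}{\prod_i\pi(\lambda_i)}.$$

Exactly two factors in the numerator are negative, namely $\rho_1-\rho_3$ and $\rho_2-\rho_3$. Exactly two factors in the denominator are negative. Thus $0<\det V=O(h^{-5})$.

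Expand $\det\Phi$ along its last two rows. The entries $\phi_j(i)$ with $j,i\in\{3,4\}$ have absolute value at most $e^{O(\nu)}h^\nu$, and all entries are bounded. Up to an error of that size, $\det\Phi$ equals

$$\big[\phi_1(3)\phi_2(4)-\phi_1(4)\phi_2(3)\big]\,\big[\phi_3(1)\phi_4(2)-\phi_3(2)\phi_4(1)\big]. \tag{18}$$

Here $\phi_2(4)$ and $\phi_4(2)$ are positive, and the other six entries are negative. Each bracket is therefore a sum of two negative terms.

By the table of masses, (18) is positive, of size $e^{O(\nu)}$, and exponentially small. It dominates the error, because $h^\nu=\exp(-(\frac32+o(1))\nu\log\nu)$. The claim follows from (9). ∎

**Proposition 7.** For every sufficiently large $m$, there is $\theta_m\in\Theta$ for which the data of Section 3.2 form an orbit of $T$ of period four, and the derivative of $T^4$ at $(p_1,\rho_4)$ has spectral radius less than one. Moreover, $\theta_m\to(1,\frac12,\frac12,8)$. In particular, $\rho_1\to1/3$ and $h\sim m^{-3/2}$.

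*Proof.* Consider the continuous map

$$F_\nu(\theta)=\Big(\frac{\phi_3^\top\mathbf 1}{h_3},\ \ \frac{d_4}{\nu^4},\ \ \frac{d_1+1}{\nu^3},\ \ D(-1/q)-1-\frac1q\Big).$$

By (15) and Lemma 5, it converges uniformly to the smooth map

$$F(r,a,b,c)=\big(1-r,\ \ 1-2a,\ \ r_2b-a,\ \ cE/4-1\big).$$

At the interior point $\theta^\star=(1,\frac12,\frac12,8)$ we have $r_1=r_2=1$ and $E=\frac12$, so $F(\theta^\star)=0$. The Jacobian $J$ of $F$ there is lower triangular, with diagonal $-1,-2,1,\frac18$.

Take any sufficiently small closed ball centered at $\theta^\star$. For all large $\nu$, the map $\theta\mapsto\theta-J^{-1}F_\nu(\theta)$ sends this ball into itself. Brouwer's theorem gives a zero $\theta_m$ of $F_\nu$ in the ball. Since the ball can be arbitrarily small, we can choose $\theta_m\to\theta^\star$.

At $\theta_m$ all four balance equations hold, so the data form an orbit. We also have the exact identities

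$$d_4=0,\qquad d_1=-1,\qquad D(-1/q)=1+1/q.$$

They imply

$$d_2=d_3/q+d_5/q^3,\qquad d_2+d_3+d_5=D(1).$$

Lemmas 5 and 6 give $d_5\to0$ and $D(1)\to0$. It follows that $d_3\to0$ and $d_2\to0$. Thus the real monic polynomial $P(z)=z^5D(1/z)$ converges coefficientwise to $z^4(z-1)$.

For large $m$, four roots $z_1,\dots,z_4$ of $P$ lie in $|z|<1/4$, and the fifth root $z_5$ lies in $|z-1|<1/4$. The root $z_5$ is real, since nonreal roots occur in conjugate pairs. For the same reason, $\prod_{i\le4}(1-z_i)>0$. Lemma 6 gives

$$(1-z_5)\prod_{i\le4}(1-z_i)=P(1)=D(1)>0,$$

so $3/4<z_5<1$. All roots of $P$ are therefore in the open unit disk. Since $D(0)=1$, the polynomial $D$ has no zero with $|\zeta|\le1$, and Lemma 3 applies. ∎

## 3.4 Proof of Theorem 1

**The matrix.** Fix a large $m$ and take the orbit from Proposition 7. If $n>5$, add distinct eigenvalues $\lambda_6,\dots,\lambda_n$ in $(\lambda_1,\lambda_2)$. Since $\pi$ is monotone on this interval, $|\pi(\lambda_i)|<H$ for $i>5$.

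Apply the affine map

$$\lambda\mapsto\hat\lambda=s(\lambda-\lambda_1+\omega),\qquad\omega=\frac{\lambda_5-\lambda_1}{\kappa-1},$$

where $s>0$ is chosen so that $\hat\rho_4=1/\mu_0$. Then $A=\operatorname{diag}(\hat\lambda_i)$ is positive definite with condition number $\kappa$. The numbers $\hat\rho_j$ lie in $(\hat\lambda_1,\hat\lambda_5)$, and $\hat\rho_4$ is the smallest of them. Hence all four steplengths $1/\hat\rho_j$ lie in $(\mu_0/\kappa,\mu_0]\subset\mathcal I$.

Define

$$\varrho=\prod_{j=1}^4\big(1-\hat\lambda_1/\hat\rho_j\big)^{1/4}\in(0,1).$$

Then $1-\varrho\le\hat\lambda_1/\hat\rho_4\le\omega/(\rho_4-\lambda_1)$. Since $\lambda_5-\lambda_1\to2$ and $\rho_4-\lambda_1\sim m^{-3/2}$, inequality (5) holds for large $m$. None of the lower bounds imposed on $m$ involves $n$, $\kappa$ or $\mu_0$. This defines $m_0$.

**Attraction in $n$ variables.** In (3), use the state $(z,\sigma)=(u_j/u_j(5),\rho_{j-1})$. Let $S$ be the map that advances this state by eight cycles. Put $z^\star(i)=\sqrt{w_1(i)}$ for $i\le5$ and $z^\star(i)=0$ for $i>5$.

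Four cycles restore the squares of the coordinates of $z^\star$, and eight cycles also restore their signs. Thus $(z^\star,\hat\rho_4)$ is a fixed point of $S$, and $S$ is smooth near it.

The coordinates with $i>5$ vanish on this orbit and enter the Rayleigh quotients quadratically. The derivative of $S$ is consequently block diagonal. One block is similar to the square of the derivative in Proposition 7. The other is diagonal, with entries

$$\big(\pi(\lambda_i)/\pi(\lambda_5)\big)^{2m}\in[0,1),\qquad i>5.$$

The spectral radius is therefore less than one. In a suitable norm, every sufficiently small closed ball $\mathcal B$ centered at the fixed point satisfies

$$S(\mathcal B)\subset\operatorname{int}\mathcal B. \tag{19}$$

At the fixed point, the $8m$ iterations multiply the fifth gradient coordinate by

$$\prod_{j=1}^4(1-\hat\lambda_5/\hat\rho_j)^{2m}=\varrho^{8m},$$

because $|\pi(\lambda_5)|=|\pi(\lambda_1)|$.

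**Perturbations and mini-batches.** Put $e_k=x_k-x^\star$. While the iterates stay in the ball of Assumption 2, integration of the batch Hessian gives $g_k=A_ke_k$ and $y_k=A_k's_k$, where $\|A_k-A\|\le\delta$ and $\|A_k'-A\|\le\delta$. With inactive safeguards, the algorithm is

$$e_{k+1}=(I-\mu_kA_k)e_k,\qquad
\mu_{k+1}=\begin{cases}\dfrac{\|A_ke_k\|^2}{(A_ke_k)^\top A_k'(A_ke_k)},&m\mid k,\\[2mm] \mu_k,&\text{otherwise.}\end{cases} \tag{20}$$

Consider (20) over a block of $8m$ iterations, with arbitrary matrices within distance $\delta$ of $A$. The recursion is homogeneous in $e_k$, so it acts on the state

$$\big(Ae_k/(Ae_k)(5),\ 1/\mu_k\big).$$

Near the fixed point, this action is continuous jointly in the state and the finitely many matrices. It equals $S$ when all the matrices equal $A$.

By (19) and compactness, we can first choose $\mathcal B$ and then $\delta>0$ so that every block starting in $\mathcal B$ has the following properties.

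1. It ends in $\mathcal B$.
2. All its steplengths lie in $\mathcal I$.
3. It multiplies $|(Ae_k)(5)|$ by a factor between $(\varrho-\varepsilon)^{8m}$ and $(\varrho+\varepsilon)^{8m}$.
4. Throughout the block, $\|e_k\|$ lies between two fixed positive multiples of the initial value of $|(Ae_k)(5)|$.

Let $\mathcal C$ be the set of vectors $e$ with $(Ae)(5)\ne0$ and $(Ae/(Ae)(5),1/\mu_0)\in\operatorname{int}\mathcal B$. This is an open cone containing $A^{-1}z^\star$. Iterating properties 1–4 gives a constant $C$ such that (6) holds for (20), for every $e_0\in\mathcal C$ and every admissible sequence of matrices.

Finally, suppose that $\|e_0\|<R/C$. The vector $e_{k+1}$ depends only on matrices determined by $x_0,\dots,x_k$ and their batches. By induction, the upper bound in (6) keeps every iterate in the ball of Assumption 2, and property 2 keeps the safeguards inactive. The algorithm therefore follows (20) for all $k$. ∎

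## 3.5 Other Initializations

Corollary 2 also holds under two other common ways of starting CBB.

**A full initial cycle.** Suppose that $\mu_0$ is used $m$ times before the first BB steplength takes effect. Choose the additional eigenvalues different from $\rho_4$. Then $(I-\mu_0\tilde A)^{m-1}$ is invertible for $\tilde A$ near $A$. The condition $(I-\mu_0\tilde A)^{m-1}x_0\in\mathcal C$ defines the required nonempty open set.

**An exact first line search, for $n\ge6$.** Suppose that the iteration of Section 2.1 starts with $\mu_0=g_0^\top g_0/g_0^\top\tilde Ag_0$. Carry out Section 3.4 with $\lambda_6=\rho_4$, and put

$$g_0(i)=(1-\hat\lambda_i/\hat\rho_4)^{-m}z^\star(i)\quad(i\le5),\qquad Q=\sum_{i\le5}g_0(i)^2(\hat\lambda_i-\hat\rho_4).$$

Obtain $\tilde A$ from $A$ by moving its sixth eigenvalue to $\hat\rho_4+\eta$, where $\eta\ne0$ and $\eta Q\le0$. Set $g_0(6)=|Q/\eta|^{1/2}$ and $g_0(i)=0$ for $i>6$.

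The Rayleigh quotient of $g_0$ is then exactly $\hat\rho_4$. Hence $\mu_m=1/\hat\rho_4$ and $g_m=z^\star+O(|\eta|^{m-1/2})$. For small $\eta$, we have $\|\tilde A-A\|<\delta$, and the state at iteration $m$ lies in $\operatorname{int}\mathcal B$. Both conditions are open in $(\tilde A,x_0)$, and Section 3.4 applies from that iteration on.

# 4. Conclusion

For all sufficiently long cycles and in every dimension $n\ge5$, CBB converges only linearly on an open set of quadratics and starting points. The prediction (2) therefore fails even after null sets of Hessians and starting points are discarded. When $n<2m$, comparison with [10] identifies the cause: a delay of one iteration separates linear from doubly exponential convergence on the same problems. Under Assumptions 1 and 2, neither mini-batch sampling nor the TRish safeguards remove the slow trajectories.

The result has three limits. First, $m_0$ is not computed, so nothing is asserted about a specific value such as the choice $m=20$ in [2]. Second, the Hessians depend on $m$. Third, the proof gives no useful lower bound on the size of the open sets, so the result is compatible with the superlinear behavior seen in the experiments of [5].

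**Future work.** It remains to determine the least admissible cycle length, and whether attracting orbits exist for long cycles in dimensions three and four. It would also be useful to know whether the averaged steplengths of TRishBB v2 and v3 admit a similar construction.
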